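# OPTIMAL RATES OF CONVERGENCE FOR SMOOTH SUPERPOSITIONS OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> Let a regression function $\theta$ on $[0,1]^d$ lie in a Hölder ball of order $p$. Suppose that it is a sum of $K$ superpositions of continuous functions, all arranged according to one tree in which each variable is used once. Nothing beyond continuity is assumed of the constituents. For $K=1$ this is a hierarchical model; for $K=2d+1$ it is no restriction at all, by Kolmogorov's theorem. Under a random design with density bounded below and standard conditions on the errors, the optimal $L^q$ rate, $0<q\le2$, for a derivative of order $m<p$ is shown to be $n^{-(p-m)/(2p+D)}$, where $D$ is an explicit integer determined by the tree and by $K$. For a balanced binary tree with real-valued constituents, $D=2$ if $K=1$, $D=1+\log_2d$ if $K=2$, and $D=d$ if $K>d/2$. For $m=0$ a single estimator attains all these rates. For sums of $K\ge2$ terms of Kolmogorov's own form, the rate of dimension $2K-1$ is achievable however large $d$ may be.

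*AMS subject classifications.* Primary 62G08; secondary 62C20, 26B40, 41A46.

*Key words and phrases.* Optimal rate of convergence, dimensionality reduction, superposition, metric entropy.

**1. Discussion.** Let $\theta(x)=E(Y\mid X=x)$ be the regression function of a real response on a $d$-dimensional measurement variable. Stone (1982) proved that, over a class $\Theta$ of functions of smoothness $p$, the best $L^2$ rate for estimating $\theta$ is $n^{-p/(2p+d)}$. His Question 2 proposed a way around the dependence on $d$: intersect $\Theta$ with a collection $\mathcal A$ of functions of a special form, and see whether $d$ can be replaced by the number of arguments of the functions which make up that form.

In this formulation smoothness is a property of $\theta$, and $\mathcal A$ specifies only the form. For Stone's two examples, additive and single-index functions, the distinction does not matter, because the constituents inherit the smoothness of $\theta$. For the rates in these and related models see Stone (1985, 1994), Chen (1991), Gaïffas and Lecué (2007) and Goldenshluger and Lepski (2009).

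For nested models the distinction does matter, and the literature places its smoothness assumptions on the constituents. See Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014), Poggio et al. (2017), Bauer and Kohler (2019) and Schmidt-Hieber (2020). If all constituents lie in a fixed Hölder ball of order $p\ge1$, the $L^2$ exponent is governed by the largest number of arguments of a constituent. Adding several such superpositions affects only the constant. These results are a standard explanation of how deep networks can escape the curse of dimensionality.

They leave open how much of the gain is due to the form, and how much to the bounds on the hidden constituents. The form cannot always be responsible. Arnold (1957) wrote every continuous function on $[0,1]^3$ as a sum of nine terms $f(g(x_1,x_2),x_3)$. Kolmogorov (1957) wrote every continuous function on $[0,1]^d$ as

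$$\sum_{i=1}^K G_i\big(g_{i1}(x_1)+\cdots+g_{id}(x_d)\big), \tag{1.1}$$

with $K=2d+1$ and continuous $G_i$, $g_{ij}$. Both representations add up several copies of one tree. The present paper finds the optimal rate, in Stone's formulation, for every tree and every number of copies.

The two phenomena involved are already visible when $d=3$. Suppose that $\theta=f(g(x_1,x_2),x_3)$ is smooth. Along a path from a minimum point of $g$ to a maximum point, $g$ takes all of its values. Every section $\theta(x_1,x_2,\cdot)$ therefore occurs above that path, and this makes the problem two-dimensional, however rough $f$ and $g$ may be. In a sum of two such terms, on the other hand, the roughness of one term can cancel that of the other, and the problem turns out to be fully three-dimensional.

To describe the general case, let $d\ge2$ and $U=[0,1]^d$. A *scheme* $\mathcal G$ is a rooted tree with leaves $1,\dots,d$. Its other vertices, called *gates*, have at least two children each. Every gate has a positive integer *width*, and the root has width one. A *superposition* is obtained by letting leaf $j$ output $x_j$, and letting each gate of width $w$ output a continuous $\mathbb R^w$-valued function of the outputs of its children. Its value is the output of the root. Let $\mathcal A(\mathcal G,K)$ be the collection of sums of $K$ superpositions on $U$, the gate functions being chosen separately in each term.

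The *reduced scheme* is obtained by deleting every gate of width two or more and attaching its children to its parent. For a gate $v$ of the reduced scheme, let $b_v$ be the number of its children there. Define $D=D(\mathcal G,K)$ by

$$D=\max_v b_v\quad\text{if }K=1,\qquad D=1+\max_R\sum_{v\in R}(b_v-1)\quad\text{if }K\ge2. \tag{1.2}$$

Here $R$ ranges over the unions of $K-1$ paths, not necessarily distinct, each leading from the root to a gate of the reduced scheme.

EXAMPLE 1 *Balanced tree.* Let $\mathcal G$ be the balanced binary tree with $d=2^h$ leaves and all widths one. Then $D=2$ for $K=1$, and

$$D=1+\sum_{i=0}^{h-1}\min(2^i,K-1),\qquad K\ge2.$$

For $d=1024$ and $K=1,2,3,4$ the values are $2,11,20,28$.

EXAMPLE 2 *Chain.* Let the superpositions be $f_d(\cdots f_3(f_2(x_1,x_2),x_3)\cdots,x_d)$, with real-valued $f_j$. Then $D=2$ for $K=1$, but $D=d$ already for $K=2$.

EXAMPLE 3 *Two channels.* If every gate other than the root has width at least two, then $D=d$ even for $K=1$.

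The statistical model is as follows. The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed, and $X_i$ has distribution $F$ on $U$. Given $X_i=x$, the response has distribution $P_{x,\theta(x)}$. Here $P_{x,\mu}$ has mean $\mu$, which ranges over a bounded open interval $J$. The first condition below is used only for lower bounds, and the other two only for upper bounds.

CONDITION 1. *There are $\mu_0\in J$ and $c_1>0$ such that, for $x\in U$ and $\mu$ in a fixed neighborhood of $\mu_0$, $P_{x,\mu}\ll P_{x,\mu_0}$ and*

$$\int (dP_{x,\mu}/dP_{x,\mu_0})^2\,dP_{x,\mu_0}\le\exp\{c_1(\mu-\mu_0)^2\}.$$

CONDITION 2. *For some $\lambda>0$, $\sup_{x,\mu}\int e^{\lambda|y-\mu|}P_{x,\mu}(dy)<\infty$.*

CONDITION 3. *$F$ is at least a positive multiple of Lebesgue measure on $U$.*

Conditions 1 and 2 hold for Bernoulli responses, and for normal responses whose variance is bounded away from zero and infinity.

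Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$, and let $H>0$. Let $\Theta=\Theta(p,H)$ consist of the $k$-times continuously differentiable functions $\theta:U\to J$ such that

$$|\partial^\alpha\theta(x)-\partial^\alpha\theta(x')|\le H|x-x'|^\beta,\qquad x,x'\in U,\ |\alpha|=k.$$

Let $T$ be a nonzero linear differential operator with real constant coefficients, of order $m\le k$. Let $\|\cdot\|_q$ be the $L^q$ norm for Lebesgue measure on $U$. In the terminology of Stone (1982), $\{r_n\}$ is a *lower rate* for $\mathcal A$ if, for some $c>0$,

$$\lim_n\inf_{\hat T_n}\sup_{\theta\in\mathcal A\cap\Theta}P_\theta(\|\hat T_n-T\theta\|_q\ge cr_n)=1.$$

It is *achievable* if, for some $c>0$ and some estimators $\hat T_n$, the supremum in this display tends to zero. It is *optimal* if it has both properties. The *$\varepsilon$-entropy* of a collection of functions is the logarithm of the least number of balls of radius $\varepsilon$ in the supremum norm that cover it.

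THEOREM 1. *Assume Conditions 1–3. Let $\mathcal G$ be any scheme, let $K\ge1$, and set $\mathcal A=\mathcal A(\mathcal G,K)$ and $D=D(\mathcal G,K)$.*

(i) *For $0<q\le2$ the optimal rate for $\mathcal A$ is $\{n^{-(p-m)/(2p+D)}\}$.*

(ii) *As $\varepsilon\to0$, the $\varepsilon$-entropy of $\mathcal A\cap\Theta$ lies between two positive multiples of $\varepsilon^{-D/p}$.*

(iii) *For $q=\infty$ the $d$-dimensional rate $\{(n^{-1}\log n)^{(p-m)/(2p+d)}\}$ is a lower rate for $\mathcal A$.*

*All three statements remain true if the gate functions are required to be infinitely differentiable.*

Thus, for a single tree with real-valued gates, the form alone yields the whole reduction in dimension, without even a logarithmic loss. A gate with two outputs yields no reduction. The number of terms, which is harmless when the constituents are bounded in Hölder norm, here enters the exponent. By the last sentence of the theorem, these effects come from the absence of bounds on the constituents and do not require pathological functions.

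Part (ii) also bears on Hilbert's thirteenth problem. If $D<d$, then $\mathcal A\cap\Theta$ is nowhere dense in $\Theta$ in the supremum norm, since every ball in $\Theta$ contains a homothetic copy of $\Theta$. Conclusions of this kind were obtained by Vitushkin (1954) and Kolmogorov and Tikhomirov (1959) for smooth constituents. For continuous constituents, Sternfeld (1985) showed that $2d+1$ terms are needed to represent all continuous functions with fixed inner functions.

Let $\mathcal K(K)$ be the collection of functions (1.1) with continuous constituents. These are the networks with one hidden layer of width $K$ in the architecture of Liu et al. (2024).

THEOREM 2. *Assume Conditions 1–3 and let $0<q\le2$. If $K\ge2$, then $\{n^{-(p-m)/(2p+D_1)}\}$ is achievable for $\mathcal K(K)$, where $D_1=\min(d,2K-1)$. If $K\ge3$ and $T\theta=\theta$, then $\{n^{-p/(2p+D_0)}\}$ is a lower rate for $\mathcal K(K)$, where $D_0=\min(d,\lfloor(K-1)/2\rfloor)$.*

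The effective dimension of Kolmogorov's form is therefore of order $\min(K,d)$. Its exact value is not determined here.

The last result shows that the scheme, the number of terms and the smoothness need not be known, and that the model need only hold approximately. Let $\delta(\theta,\mathcal A)=\inf_{f\in\mathcal A}\|\theta-f\|_\infty$. The approximating functions $f$ are not required to be smooth.

THEOREM 3. *Assume Conditions 2 and 3. There are estimators $\hat\theta_n$, depending only on the data, $J$ and the constants in Condition 2, with the following property. For every $p$ and $H$ there is a $c>0$ such that*

$$\lim_n\sup_{\theta\in\Theta(p,H)}P_\theta\Big(\|\hat\theta_n-\theta\|_2\ge c\inf_{\mathcal G,K}\big\{\delta(\theta,\mathcal A(\mathcal G,K))+n^{-p/(2p+D(\mathcal G,K))}\big\}\Big)=0.$$

The lower bounds are proved in Section 2, by placing arrays of bumps like those of Stone (1982) inside $\mathcal A(\mathcal G,K)$. The construction uses Kolmogorov's idea of numbering small cubes by staircase functions. It also uses the multiplication of polynomial shares from cryptography (Shamir, 1979; Ben-Or, Goldwasser and Wigderson, 1988), with the $K$ terms playing the role of the parties.

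The upper bounds are proved in Section 3. There a product of commuting operators annihilates a sum term by term, as in the treatment of ridge functions by Diaconis and Shahshahani (1984). Here the operators are supplied by the intermediate value theorem.

Several problems remain.

QUESTION 1. What is the optimal rate for $\mathcal K(K)$, $K\ge2$?

QUESTION 2. What replaces (1.2) when the terms use different schemes, or when the tree is replaced by a directed acyclic graph, as in $f(g(x_1,x_2),h(x_2,x_3))$?

QUESTION 3. What is the optimal rate for $\mathcal A(\mathcal G,K)$ when $2<q<\infty$?

QUESTION 4. The estimators below search through exponentially long lists. For which schemes can the rates be attained in polynomial time?

**2. Lower rates of convergence.** In this section $c$ and $C$ denote positive constants which do not depend on $n$ or on the large integer $N$.

Fix infinitely differentiable functions $\sigma$ and $\rho$ on $\mathbb R$ as follows. The function $\sigma$ is a staircase: $\sigma(y)=\nu$ whenever $\nu$ is an integer and $|y-\nu|\le1/3$. The function $\rho$ has period one and satisfies

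$$|\rho|\le\tfrac13,\qquad \rho(y)=y\ \text{ for }|y|\le\tfrac14,\qquad \rho(y)=0\ \text{ for }\tfrac13\le|y|\le\tfrac12 .$$

Let $\psi$ equal $\rho$ on $[-1/2,1/2]$ and zero elsewhere.

Next, use the reduced scheme to partition the leaves into blocks $B_1,\dots,B_{D'}$, where $D'\ge D$.

* If $K=1$, choose a gate $v_0$ with $D$ children. Let $B_1,\dots,B_D$ be the sets of leaves at or below these children, and let each remaining leaf form a block by itself.
* If $K\ge2$, choose $R$ attaining the maximum in (1.2). Call a vertex an *end* if it is not in $R$ but its parent is. There are $1+\sum_R(b_v-1)=D$ ends. Set $D'=D$ and let $B_j$ be the set of leaves at or below the $j$th end.

Choose $\xi\in(0,\infty)^d$ at which the principal symbol of $T$ does not vanish, and set

$$t_j=t_j(x)=\sum_{i\in B_j}\xi_ix_i\Big/\sum_{i\in B_j}\xi_i\in[0,1].$$

For $\nu\in\{0,\dots,N\}^D$ define

$$\varphi_\nu(x)=\prod_{j\le D}\psi(Nt_j-\nu_j)\prod_{D<j\le D'}\rho(Nt_j).$$

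These functions have disjoint supports.

LEMMA 1. *For all real numbers $\tau_\nu$, the function $\sum_\nu\tau_\nu\varphi_\nu$ belongs to $\mathcal A(\mathcal G,K)$, and the gate functions can be taken infinitely differentiable.*

PROOF. Choose an infinitely differentiable $G$ such that $G(\sum_j(N+1)^{j-1}\nu_j)=\tau_\nu$ for every $\nu$. Then

$$\sum_\nu\tau_\nu\varphi_\nu=G\Big(\sum_{j\le D}(N+1)^{j-1}\sigma(Nt_j)\Big)\prod_{j\le D'}\rho(Nt_j). \tag{2.1}$$

Consider first the reduced scheme. The vertex corresponding to $B_j$ can be made to output $Nt_j$ by using linear gates. (A transformation of the output of a leaf is absorbed into its parent.)

If $K=1$, let $v_0$ output the right side of (2.1) without the factors for $j>D$. Let every gate outside the subtree of $v_0$ multiply its inputs, after applying $\rho(N\cdot)$ to those inputs which are coordinates of $x$. The root then outputs (2.1).

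Let $K\ge2$. A family of superpositions, indexed by $z\in[0,1]$, will be constructed. Call $v\in R$ *lowest* if none of its children is in $R$, and let $e_v\ge1$ be the number of lowest gates at or below $v$. At the root this number is $e\le K-1$. If $w$ is the $j$th end, set $y_w=Nt_j$ and $M_w=(N+1)^{j-1}$. If $w\in R$, set $M_w=1$. For $v\in R$ define recursively

$$s_v=\sum_wM_w\sigma(y_w),\qquad \pi_v=\begin{cases}z\prod_w\rho(y_w)&\text{if $v$ is lowest},\\ \prod_w\rho(y_w)&\text{otherwise},\end{cases}$$

where $w$ ranges over the children of $v$. If $v$ is not the root, it outputs $y_v=s_v+\pi_v$. The root outputs $G(s_v)\pi_v$.

Fix $x$, and let $\Pi_v$ be the product of $\rho(Nt_j)$ over the ends below $v$. The following statements will be verified for every $v\in R$.

(a) $s_v$ does not depend on $z$.

(b) $\pi_v$ is a polynomial in $z\in[0,1]$ of degree at most $e_v$, in which the coefficient of $z^{e_v}$ is $\Pi_v$.

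(c) If $\Pi_v\ne0$, then $s_v$ is the sum of $(N+1)^{j-1}\sigma(Nt_j)$ over the ends below $v$.

(d) If $v$ is not the root, then (a)–(c) also hold with $\sigma(y_v)$ and $\rho(y_v)$ in place of $s_v$ and $\pi_v$.

For a lowest gate, (a)–(c) are immediate. For any other gate they follow from (d) for its children in $R$, because $e_v$ is the sum of $e_w$ over those children. It remains to deduce (d) from (a)–(c).

Suppose first that $\pi_v$ vanishes for all $z$. Then $\Pi_v=0$, and $y_v=s_v$ does not depend on $z$. Neither do $\sigma(y_v)$ and $\rho(y_v)$. Since $e_v\ge1$, the coefficient of $z^{e_v}$ in $\rho(y_v)$ is zero, and (d) holds.

Suppose instead that $\pi_v\ne0$ for some $z$. For that $z$, each $y_w$ lies within $1/3$ of an integer. Hence $s_v$ is an integer, which by (a) is the same for all $z$. As $v$ has at least two children, $|\pi_v|\le1/9$. Therefore $\sigma(y_v)=s_v$ and $\rho(y_v)=\pi_v$ for all $z$, and again (d) holds.

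By (a)–(c), the output $\Psi_z(x)$ of the root is a polynomial in $z$ of degree at most $e$, whose coefficient of $z^e$ is (2.1). Taking an $e$th difference gives

$$\sum_\nu\tau_\nu\varphi_\nu=\frac{e^e}{e!}\sum_{i=0}^e(-1)^{e-i}\binom ei\Psi_{i/e}.$$

This is a sum of $e+1\le K$ superpositions.

Finally, every gate function used above depends on its inputs only through one sum $\sum_w\alpha_w(y_w)$ and one product $\prod_w\gamma_w(y_w)$. A deleted gate has width at least two, so it can pass on the partial sum and the partial product over the inputs lying below it. Hence the same superpositions can be formed in $\mathcal G$. ∎

Let $P_0$ be the distribution of the sample when $\theta\equiv\mu_0$.

LEMMA 2. *Let $\{\theta_\tau\}$ be a finite family such that $E_0(dP_{\theta_\tau}/dP_0)^2\le\Lambda$ for all $\tau$. Suppose that, for every measurable $u$, at most a fraction $\gamma$ of the indices satisfy $\|u-T\theta_\tau\|_q<\eta$. Then for every estimator,*

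$$\min_\tau P_{\theta_\tau}(\|\hat T_n-T\theta_\tau\|_q<\eta)\le(\Lambda\gamma)^{1/2}.$$

PROOF. Let $\Omega_\tau$ be the indicated event. The average of $P_0(\Omega_\tau)$ over $\tau$ is at most $\gamma$, and $P_{\theta_\tau}(\Omega_\tau)^2\le\Lambda P_0(\Omega_\tau)$ by the Schwarz inequality. ∎

Let $V$ consist of those $\nu$ whose coordinates all lie in $[N/3,2N/3]$, and set $M=\#V\ge cN^D$. For $\tau\in\{0,1\}^V$ put

$$\theta_\tau=\mu_0+\kappa N^{-p}\sum_{\nu\in V}\tau_\nu\varphi_\nu .$$

The derivatives of order $j\le k+1$ of the sum are bounded by $CN^j$. Hence the increments of its $k$th derivatives are bounded by $C\min(N^k,N^{k+1}|x-x'|)\le CN^p|x-x'|^\beta$. Fix $\kappa\in(0,1]$ so small that $\theta_\tau\in\Theta$. By Lemma 1, $\theta_\tau\in\mathcal A(\mathcal G,K)$, the constant $\mu_0$ being absorbed into a root. These $2^M$ functions are at least $cN^{-p}$ apart in the supremum norm, which proves the lower bound in Theorem 1(ii).

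Let $0<q\le2$. It will now be shown that, for large $N$,

$$\int_U|T\varphi_\nu|^q\,dx\ge cN^{mq-D},\qquad\nu\in V. \tag{2.2}$$

On functions of $t=(t_1,\dots,t_{D'})$, the operator $T$ acts as an operator $T'$ with constant coefficients. The part $T'_m$ of order $m$ is nonzero, since its symbol at the point with coordinates $\sum_{i\in B_j}\xi_i$ equals the principal symbol of $T$ at $\xi$. Put $\psi^*(y)=\prod_{j\le D'}\psi(y_j)$. Taking Fourier transforms shows that $T'_m\psi^*\not\equiv0$.

Extend $\nu$ to $\nu'\in\mathbb Z^{D'}$ with all coordinates in $[N/3,2N/3]$. This can be done in at least $cN^{D'-D}$ ways. When $t$ lies in the cube of side $1/N$ centered at $\nu'/N$,

$$T\varphi_\nu=N^m\{(T'_m\psi^*)(Nt-\nu')+O(N^{-1})\}.$$

Under Lebesgue measure on $U$ the $t_j$ are independent convex combinations of uniform variables, so their joint density is bounded below on $[1/4,3/4]^{D'}$. Each of the cubes therefore contributes at least $cN^{mq-D'}$ to the integral, and (2.2) follows.

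By (2.2), if $\tau$ and $\tau'$ differ in more than $M/4$ places, then $\|T\theta_\tau-T\theta_{\tau'}\|_q\ge cN^{m-p}$. Let $\eta$ be a sufficiently small multiple of $N^{m-p}$. For any $u$, the indices satisfying $\|u-T\theta_\tau\|_q<\eta$ then lie in a Hamming ball of radius $M/4$. By Hoeffding's inequality, Lemma 2 applies with $\gamma=\exp(-M/8)$. By Condition 1 one can take $\Lambda=\exp(c_1nN^{-2p})$.

Choose $N=\lceil C_0n^{1/(2p+D)}\rceil$, with $C_0$ so large that $\Lambda\le\exp(M/16)$. Then $\Lambda\gamma\to0$, so $\{n^{-(p-m)/(2p+D)}\}$ is a lower rate.

The same argument gives the lower rate in Theorem 2. Take $m=0$, $D=D'=D_0$ and $t_j=x_j$. Each $\theta_\tau$ is then a continuous function of $D_0$ coordinates. Since $2D_0+1\le K$, it lies in $\mathcal K(K)$ by Kolmogorov's theorem.

Let $q=\infty$. Consider the functions

$$\mu_0+\kappa N^{-p}\prod_{j\le d}\psi(Nx_j-\nu_j),\qquad\nu\in\{1,\dots,N-1\}^d.$$

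Each is a superposition for every scheme, and lies in $\Theta$ if $\kappa$ is small. For large $N$ their images under $T$ are at least $cN^{m-p}$ apart. Retain those bumps whose support has $F$-measure at most $2(N-1)^{-d}$; at least half are retained. Lemma 2 applies with $\eta$ a small multiple of $N^{m-p}$, with $\gamma=CN^{-d}$, and with $\Lambda=\exp(CnN^{-2p-d})$. For $N=\lceil C_0(n/\log n)^{1/(2p+d)}\rceil$ and $C_0$ large, $\Lambda\gamma\to0$. This proves Theorem 1(iii).

**3. Achievability.** The main step is an upper bound on entropy. For a nonempty $S\subset\{1,\dots,d\}$, an *$S$-slice* of a function on $U$ is a function on $[0,1]^S$ obtained by fixing the other coordinates. A function *factors on* a set $A$ of its variables if it depends on $x_A$ only through the value of a continuous real function $g(x_A)$.

Say that a collection $\mathcal A$ has *property $(K,D)$* if the following holds whenever $\#S>D$. There are disjoint sets $A_1,\dots,A_K\subset S$ such that every $S$-slice of a member of $\mathcal A$ is a sum of $K$ functions, the $i$th of which factors on $A_i$. Moreover,

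$$2\le\#A_1\le D\quad\text{if }K=1,\qquad 2\le\#A_i\le D-1\quad\text{if }K\ge2 .$$

LEMMA 3. *The collection $\mathcal A(\mathcal G,K)$ has property $(K,D(\mathcal G,K))$. For $K\ge2$, the collection $\mathcal K(K)$ has property $(K,D_1)$.*

PROOF. For the second statement, $\#S>D_1$ implies $D_1=2K-1\ge3$ and $\#S\ge2K$. Any $K$ disjoint pairs in $S$ will then do.

For the first statement, let $\#S>D$. Let $R(S)$ be the set of gates of the reduced scheme that have at least two elements of $S$ below them. It contains the root and all ancestors of its members. Its ends partition the leaves, and each end accounts for at most one element of $S$. Hence

$$\#S\le1+\sum_{v\in R(S)}(b_v-1). \tag{3.1}$$

For a lowest gate $v$ of $R(S)$, let $A(v)$ be the set of elements of $S$ below $v$. These sets are disjoint, and $2\le\#A(v)\le b_v$. Since $v$ has width one, every $S$-slice of a superposition factors on $A(v)$. This settles the case $K=1$.

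If $K\ge2$, then (1.2) and (3.1) show that $R(S)$ is not a union of $K-1$ paths. It therefore has at least $K$ lowest gates, none of which is the root. For such a gate $v$, the path from the root to $v$ gives $D\ge b_v+1$. ∎

From now on let $\varepsilon=N^{-p}$, where $N$ is a positive integer.

PROPOSITION 1. *If $\mathcal A$ has property $(K,D)$, then*

$$\Theta_N=\{\theta\in\Theta:\delta(\theta,\mathcal A)\le\varepsilon\}$$

*can be covered by $\exp(CN^D)$ balls of radius $C\varepsilon$ in the supremum norm. The constant $C$ depends only on $d$, $k$, $K$, $J$ and $H$.*

The case $N=1$ is trivial, so let $N\ge2$. Until the proposition has been proved, $C$ denotes constants with the stated dependence. Taylor's formula shows that the derivatives up to order $k$ of the members of $\Theta$ are bounded by $C$. Consequently, rounding the coordinates of $x$ down to multiples of $N^{-k-1}$ changes $\theta(x)$ by at most $C\varepsilon$.

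For $1\le a\le d$, divide $[0,1]^a$ into closed *cells* of side $1/N$. In the interior of each cell place a product grid of $(k+1)^a$ *nodes*, with the same pattern in every cell. Interpolation will mean cellwise interpolation at these nodes by polynomials of degree at most $k$ in each variable. The Lagrange polynomials of a cell are bounded by $C$ on that cell and on the adjacent ones. It follows that interpolating a member of $\Theta$ in any subset of its variables produces an error of at most $C\varepsilon$.

The next lemma is a vector-valued form of the argument of Kolmogorov and Tikhomirov (1959).

LEMMA 4. *Let $E$ be a normed space and, for each node $s$, let $E(s)$ be a given subspace of dimension at most $c_0$. Consider the maps $\Phi:[0,1]^a\to E$ such that*

* *$\|\Phi\|\le c_0$ everywhere;*
* *on each union of two cells with a common face, $\Phi$ is within $c_0\varepsilon$ of an $E$-valued polynomial of degree at most $k$;*
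* *at each node $s$, $\Phi(s)$ is within $c_0\varepsilon$ of $E(s)$.*

*These maps can be covered by $\exp(CN^a)$ balls of radius $C\varepsilon$ in the supremum norm, where $C$ may also depend on $c_0$.*

PROOF. Order the cells so that consecutive ones have a common face. For each node in turn, a point $y(s)\in E(s)$ within $(c_0+1)\varepsilon$ of $\Phi(s)$ will be selected. In the first cell it is selected from an $\varepsilon$-net of the ball of radius $2c_0$ in $E(s)$. This gives at most $N^C$ possibilities for that cell.

Suppose that the selections have been made in some cell, and let $P$ be the polynomial interpolating them. Compare $P$ with the polynomial which approximates $\Phi$ on this cell and the next. Their difference interpolates data of norm at most $C\varepsilon$, so $\|P-\Phi\|\le C\varepsilon$ on the next cell. For a node $s$ of that cell, a point of $E(s)$ nearest to $\Phi(s)$ thus lies in

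$$\{y\in E(s):\|y-P(s)\|\le C\varepsilon\}.$$

This set is determined by the earlier selections, and has an $\varepsilon$-net with at most $C$ points. Select $y(s)$ from that net.

There are at most $\exp(CN^a)$ possible sequences of selections, and the interpolant of the selected values is within $C\varepsilon$ of $\Phi$. ∎

PROOF OF PROPOSITION 1. Let $\mathcal F_S$ be the collection of $S$-slices of members of $\Theta_N$. It will be shown by induction on $\#S$ that $\mathcal F_S$ has a cover of the required kind. If $\#S\le D$, this follows from Lemma 4 with $E=E(s)=\mathbb R$.

Let $\#S>D$ and $u\in\mathcal F_S$. Then $u$ is within $2\varepsilon$ of a sum $u^{(1)}+\cdots+u^{(K)}$, where $u^{(i)}$ depends on $x_{A_i}$ only through a continuous function $g_i(x_{A_i})$. Join a minimum point of $g_i$ to a maximum point by changing one coordinate at a time. The resulting path $\Gamma_i\subset[0,1]^{A_i}$ consists of segments $\Gamma_{ij}$, $j\in A_i$, along each of which only $x_j$ varies. By the intermediate value theorem there is a map

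$$\omega_i:[0,1]^{A_i}\to\Gamma_i\quad\text{with}\quad g_i\circ\omega_i=g_i .$$

No regularity of $\omega_i$ is needed.

Let $u_{ij}$ be obtained from $u$ by fixing the coordinates in $A_i\setminus\{j\}$ at their values on $\Gamma_{ij}$. It belongs to $\mathcal F_{S'}$, where $S'=(S\setminus A_i)\cup\{j\}$ is smaller than $S$. By the induction hypothesis, $u_{ij}$ is within $C\varepsilon$ of a function $\hat u_{ij}$ from a fixed list of length at most $\exp(CN^D)$.

The *code* of a point of $\Gamma_i$ consists of the index $j$ of a segment containing it, together with its coordinates rounded down to multiples of $N^{-k-1}$. There are at most $N^C$ possible codes. If $x_{A_i}\in\Gamma_i$, then $u(x)$ can be recovered to within $C\varepsilon$ from the functions $\hat u_{ij}$, the code of $x_{A_i}$, and the exact or rounded values of the other coordinates.

*The case $K\ge2$.* Let $Z_i$ be the linear operator on functions on $[0,1]^S$ which substitutes $\omega_i(x_{A_i})$ for $x_{A_i}$. These operators do not increase the supremum norm. They commute because the $A_i$ are disjoint, and $Z_iu^{(i)}=u^{(i)}$. Hence $\prod_i(1-Z_i)$ annihilates $u^{(1)}+\cdots+u^{(K)}$, and so

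$$\sup\Big|u-\sum_{\emptyset\ne I\subset\{1,\dots,K\}}(-1)^{\#I+1}\Big(\prod_{i\in I}Z_i\Big)u\Big|\le2^{K+1}\varepsilon. \tag{3.2}$$

Record the functions $\hat u_{ij}$ and, for every $i$ and every node $s$ of $[0,1]^{A_i}$, the code of $\omega_i(s)$. Since $\#A_i\le D-1$, the logarithm of the number of possible records is at most

$$CN^D+CN^{D-1}\log N\le CN^D.$$

Suppose that $x_{A_i}$ is a node for every $i$. Each term of the sum in (3.2), evaluated at $x$, is then a value of $u$ which can be recovered from the record to within $C\varepsilon$. By (3.2) the same is true of $u(x)$. Interpolation in the variables $A_1\cup\cdots\cup A_K$ now recovers $u$ everywhere to within $C\varepsilon$. This completes the induction step.

*The case $K=1$.* Drop the index $i$ and put $a=\#A$. Now $a$ may equal $D$, so recording a code for every node would cost a logarithmic factor. This can be avoided as follows.

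The image of each cell under $g$ is a closed interval. Choose cells $Q_1,\dots,Q_r$ whose images cover the range of $g$, with $r$ *as small as possible*. The cells meeting $\Gamma$ provide one such cover, so $r\le CN$. No chosen interval contains another, so they can be numbered with both endpoints increasing. For $s\in[0,1]^A$, let $\iota(s)$ be the least $l$ such that $g(s)\in g(Q_l)$.

If $s$ and $s'$ lie in one cell $Q$, then

$$|\iota(s)-\iota(s')|\le2. \tag{3.3}$$

Indeed, the union of $g(Q_{\iota(s)})$, $g(Q)$ and $g(Q_{\iota(s')})$ is an interval, and so contains $g(Q_l)$ for every intermediate index $l$. If there were two or more intermediate indices, replacing their cells by $Q$ would decrease $r$.

By (3.3), $\iota$ changes by at most four between nodes in the same or adjacent cells. Its restriction to the nodes can therefore take at most $\exp(CN^a)$ forms. Record this restriction, the number $r$, the functions $\hat u_j$, and the codes of $\omega(s')$ for the nodes $s'$ of $Q_1,\dots,Q_r$ only. Since $2\le a\le D$, the logarithm of the number of possible records is at most

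$$CN^a+CN^D+CN\log N\le CN^D.$$

Let $E$ be the space of bounded functions on $[0,1]^{S\setminus A}$, and put $\Phi(s)=u(s,\cdot)\in E$. Observe that $\|\Phi(s)-\Phi(s^*)\|\le4\varepsilon$ whenever $g(s)=g(s^*)$. Given a node $s$, choose such an $s^*$ in $Q_{\iota(s)}$. Interpolation in that cell shows that $\Phi(s)$ is within $C\varepsilon$ of a linear combination, with coefficients bounded by $C$, of the values $\Phi(s')$ at the nodes $s'$ of $Q_{\iota(s)}$.

Each of these $\Phi(s')$ is within $4\varepsilon$ of $\Phi(\omega(s'))$, and hence within $C\varepsilon$ of an element of $E$ determined by the record. Let $E(s)$ be the span of these $(k+1)^a$ elements. The subspaces $E(s)$ depend only on the record, and $\Phi$ satisfies the hypotheses of Lemma 4 with $c_0=C$. The functions $u$ having a given record are thus covered by $\exp(CN^a)$ balls of radius $C\varepsilon$. This completes the induction step in the remaining case.

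Taking $S=\{1,\dots,d\}$ proves the proposition. ∎

Lemma 3 and Proposition 1 give the upper bound in Theorem 1(ii). The passage to estimators uses minimum complexity estimation, in the manner of Barron and Cover (1991).

LEMMA 5. *Assume Condition 2. There is a $\lambda>0$, depending only on $J$ and the constants in that condition, with the following property. Let a finite list of measurable functions $f:U\to J$ be given, with weights $L(f)$ such that $\sum_f\exp\{-L(f)\}\le1$. Let $\hat\theta_n$ minimize $\lambda\sum_i\{Y_i-f(X_i)\}^2+L(f)$ over the list. Then for every $\theta$ and every fixed $f_0$ in the list, with probability at least $1-2/n$,*

$$\int(\hat\theta_n-\theta)^2dF\le8\sup|f_0-\theta|^2+\frac{4\{L(f_0)+2\log n\}}{\lambda n}. \tag{3.4}$$

PROOF. Put $\Delta=f-\theta$ and

$$W_i(f)=\{Y_i-f(X_i)\}^2-\{Y_i-\theta(X_i)\}^2=\Delta(X_i)^2-2\Delta(X_i)\{Y_i-\theta(X_i)\}.$$

By Condition 2, the conditional moment generating function of $Y_i-\theta(X_i)$ at $t$ is at most $\exp(c_2t^2)$ for $t$ near zero. Since $\Delta$ is bounded, for $\lambda$ small enough

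$$E(e^{-\lambda W_i}\mid X_i)\le e^{-\lambda\Delta(X_i)^2/2}\le1-\lambda\Delta(X_i)^2/4,\qquad E(e^{\lambda W_i}\mid X_i)\le e^{2\lambda\Delta(X_i)^2}.$$

The first bound, Markov's inequality and summation over the list show that, with probability at least $1-1/n$,

$$\frac{n\lambda}4\int(f-\theta)^2dF\le\lambda\sum_iW_i(f)+L(f)+\log n\quad\text{for all }f.$$

The second bound shows that, with probability at least $1-1/n$,

$$\lambda\sum_iW_i(f_0)\le2n\lambda\sup|f_0-\theta|^2+\log n.$$

Since $\hat\theta_n$ minimizes $\lambda\sum_iW_i(f)+L(f)$, these two inequalities imply (3.4). ∎

In what follows, $C$ may also depend on $p$, $T$ and the constants in Conditions 2 and 3. Let $\mathcal A$ have property $(K,D)$ and set $N=\lceil n^{1/(2p+D)}\rceil$. After the radius in Proposition 1 is doubled, the centers can be taken in $\Theta_N$. Apply Lemma 5 to these centers, with equal weights. By Condition 3, for every $\theta\in\mathcal A\cap\Theta$, with probability at least $1-2/n$,

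$$\|\hat\theta_n-\theta\|_2^2\le C\{N^{-2p}+(N^D+\log n)/n\}\le CN^{-2p}. \tag{3.5}$$

Both $\hat\theta_n$ and $\theta$ lie in $\Theta$. On each cell, $\hat\theta_n-\theta$ therefore differs from a Taylor polynomial of degree $k$ by a function whose derivatives of order $j\le k$ are at most $CN^{j-p}$. Equivalence of norms on the polynomials of degree $k$, followed by summation over the cells, gives

$$\|\partial^\alpha(\hat\theta_n-\theta)\|_2\le CN^{|\alpha|}\big(\|\hat\theta_n-\theta\|_2+N^{-p}\big),\qquad|\alpha|\le k.$$

Set $\hat T_n=T\hat\theta_n$. On the event (3.5), $\|\hat T_n-T\theta\|_q\le CN^{m-p}$ for $0<q\le2$. In view of Lemma 3 and Section 2, Theorems 1 and 2 are proved.

It remains to prove Theorem 3. Passing to the reduced scheme enlarges $\mathcal A(\mathcal G,K)$ and preserves $D$. If $K>d$, then $D=d$. The scheme with a single gate and $K=1$ also has $D=d$, and its collection contains every continuous function. It is therefore enough to take the infimum over the finitely many pairs $(\mathcal G,K)$ with $\mathcal G$ reduced and $K\le d$.

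For each such pair and all $j,H',N,l\in\{1,\dots,n\}$, form the class $\Theta_N$ of Proposition 1 with smoothness $p'=j/\lceil\log n\rceil$ and Hölder constant $H'$. Choose a smallest $lN^{-p'}$-net consisting of members of this class. There are at most $Cn^4$ nets. List the members of all of them, giving each entry as weight the logarithm of the size of its net plus the logarithm of the number of nets. Let $\hat\theta_n$ be the estimator of Lemma 5.

Given $p=k+\beta$ and $H$, let $p'$ be the largest grid value not exceeding $p$, and let $H'=\lceil\sqrt d\,H\rceil$. For large $n$ one has $k<p'\le p$, and hence $\Theta(p,H)\subset\Theta(p',H')$. Also $n^{-p'/(2p'+D)}\le Cn^{-p/(2p+D)}$, because $p-p'\le1/\log n$.

Given $\theta\in\Theta(p,H)$, choose a pair $(\mathcal G,K)$ attaining the infimum in the theorem, and set

$$\eta=\delta(\theta,\mathcal A(\mathcal G,K))+n^{-p'/(2p'+D)}.$$

If $\eta>1$, then $\|\hat\theta_n-\theta\|_2\le C\eta$ because $J$ is bounded. Otherwise let $N=\lfloor\eta^{-1/p'}\rfloor$. Then

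$$1\le N\le n,\qquad \eta\le N^{-p'}\le2^{p'}\eta,\qquad N^D+\log n\le Cn\eta^2 .$$

In particular $\theta\in\Theta_N$. The constant in Proposition 1 is the same for all $p'\in(k,k+1]$. Hence, for large $n$, the list contains a function $f_0$ with $\sup|f_0-\theta|\le C\eta$ and $L(f_0)\le Cn\eta^2$. By (3.4) and Condition 3, $\|\hat\theta_n-\theta\|_2\le C\eta$ with probability at least $1-2/n$, uniformly in $\theta$. This proves Theorem 3.
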